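# Target Path Covers of Directed Networks: A Short Proof based on Degree Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target set $S$ in a directed network $D(V,E)$ can be controlled, for almost all edge weights, once it is covered by disjoint paths and circles. Li, Chen, Tang, Xiao, Wen and Shi proved that the least number of paths in such a cover is $|S|$ minus the value of a maximum flow. We give a short proof of this theorem for arbitrary directed networks. Integral flows, and covers whose paths begin and end at targets, are described by the same degree condition. The formula then follows by counting the last nodes of the paths. The running time $O(|V|^{1/2}|E|)$ is retained, apart from linear preprocessing. We also show that maximum matching solves the problem after self-loops are added at the non-target nodes. The further claim that an optimal cover minimizes the number of control sources is false under the usual rank condition. We prove it in a modified setting, where edge weights may be chosen freely, zero included, and the non-target nodes must end at rest.

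**Keywords:** target controllability, path cover, maximum flow, maximum matching.

## I. Introduction

Structural controllability [1] studies what the wiring of a network reveals about the linear system $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ that runs on it. When every node must be controlled, a maximum matching determines the least number of external control sources [2]. In many applications only a prescribed set $S$ of nodes matters, and one speaks of *target control*.

Gao et al. [3] treated directed trees with one input by their $k$-walk theory, and gave a greedy method for general networks. Li et al. [4] proposed to cover $S$ by node-disjoint paths and circles, using as few paths as possible. Their main theorem [4, Theorem 3] converts this path cover problem into a maximum flow problem, and establishes the optimality of their maximum-flow based target path-cover (MFTP) algorithm. They obtain the flow network through circulations with lower bounds. Their proof then checks the extraction steps of MFTP, decomposes a flow into source–sink paths, and uses two inductions to follow how the paths of the cover merge or close up. The result is quoted in later work [5], [6], and we know of no shorter proof in the literature.

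Specifically, this paper replaces that argument by one degree condition and one count (Theorem 1). The flow network, the bound on the degrees and the trimming of paths all come from [4]. The simplification is that the degree condition characterizes flows and trimmed covers *exactly*. The equivalence therefore needs no circulations, flow decomposition or induction, and its only external ingredient is the existence of an integral maximum flow. Theorem 2 recovers the running time by the argument of Even and Tarjan [7].

Two supplementary results follow. Theorem 3 solves the cover problem without flows. It uses the classical correspondence between matchings and path partitions [8], [2], together with the familiar device of padding a digraph with self-loops, used for instance by Poljak [9]. Theorem 4 gives a control problem that the cover solves exactly.

One claim of [4] cannot be recovered. There the path cover problem is identified with minimizing the number of sources under the output rank condition. A cover is sufficient for that condition, but it is not necessary, as the $k$-walk theory and an example of Commault, van der Woude and Frasca [10, Section 3.4] show. Section IV-B shows that the gap is unbounded. The equivalence between covers and flows is unaffected, and we prove it in full.

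## II. Target Control and Path Covers

### A. Target controllability

Let $D(V,E)$ be a digraph with $N=|V|$ nodes and $E\subseteq V\times V$. Self-loops are allowed. Fix a nonempty target set $S\subseteq V$. A *weighting* of $D$ is a real matrix $A=[a_{vu}]$ with $a_{vu}=0$ whenever $(u,v)\notin E$. Edges may have weight zero. Consider

$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad \mathbf y=C\mathbf x,$$

where $B\in\mathbb R^{N\times M}$ describes $M$ control sources and $C$ selects the coordinates in $S$. One source may act on several nodes. The system is *target controllable* if

$$\operatorname{rank}[CB,\ CAB,\ \dots,\ CA^{N-1}B]=|S|. \tag{1}$$

We write $\mathcal R(A,B)$ for the reachable subspace, which is the column space of $[B,AB,\dots,A^{N-1}B]$. The unit vector of node $v$ is denoted by $\mathbf e_v$.

### B. The path cover problem

**Definition 1.** A *cover* consists of a set $P$ of simple directed paths and a set $\mathcal C$ of simple directed circles, all pairwise node-disjoint, which together contain every node of $S$. A single node counts as a path, and a self-loop counts as a circle. A cover is *trimmed* if each of its paths begins and ends in $S$.

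Put

$$p^*=\min\{|P| : (P,\mathcal C)\text{ is a cover}\},\qquad p^+=\max\{p^*,1\}.$$

Problem (5) of [4] asks for a cover minimizing $\max\{|P|,1\}$, so any cover with $p^*$ paths solves it. The next lemma is the known sufficiency of covers for control (compare [4, Lemma 3]). We include a direct proof, although Theorems 1–3 do not depend on it.

**Lemma 1.** *Given a cover, take $\max\{|P|,1\}$ sources. Connect source $i$ to the first node of the $i$th path, and connect source $1$ also to one node of each circle. Let $B$ be the resulting $0/1$ matrix. Then, for some weighting $A$,*

$$\mathbf e_v\in\mathcal R(A,B)\quad\text{for all }v\in S. \tag{2}$$

*Moreover, (1) holds for almost all weightings.*

*Proof.* Give weight $1$ to the edges of the paths, weight $j$ to the edges of the $j$th circle, and weight $0$ to all other edges. Then $A$ and $B$ vanish outside the covered nodes, so we may restrict the system to those nodes. By the Hautus test [11], the restricted system is controllable if $wB\neq0$ for every nonzero complex row vector $w$ with $wA=\lambda w$.

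If $\lambda=0$, then $w$ is supported on the first nodes of the paths, and $wB$ lists its entries at those nodes. Suppose $\lambda\ne0$. The path blocks of $A$ are nilpotent, and the eigenvalues of the $j$th circle have modulus $j$. Hence $w$ is supported on one circle. Its entries there have equal modulus, so the first entry of $wB$ is nonzero.

This proves (2), which implies (1) for this weighting. Some $|S|\times|S|$ minor in (1) is therefore a nonzero polynomial in the edge weights, and it vanishes only on a set of measure zero. $\Box$

## III. Transformation to Flow and Matching Problems

### A. The flow network

The network $D^{(N)}$ of [4] has a source $\sigma$, a sink $\tau$ (called $v_t$ and $v_s$ there), and two inner nodes $v^{in},v^{out}$ for each $v\in V$. Its arcs all have capacity $1$ and form four sets:

$$
\begin{aligned}
E^{(1)}&=\{(\sigma,v^{out}):v\in S\}, & E^{(2)}&=\{(v^{in},\tau):v\in S\},\\
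E^{(3)}&=\{(v^{in},v^{out}):v\notin S\}, & E^{(4)}&=\{(u^{out},v^{in}):(u,v)\in E\}.
\end{aligned}
$$

A *flow* $f$ assigns a number in $[0,1]$ to every arc, so that in-flow equals out-flow at each inner node. Its *value* $\operatorname{val}(f)$ is the total flow leaving $\sigma$. Since the capacities are integers, the maximum value is attained by an integral flow [12].

### B. The MFTP algorithm

For $F\subseteq E$, let $H_F$ be the subgraph of $D$ whose edge set is $F$ and whose nodes are the targets and the endpoints of the edges in $F$. In this notation MFTP reads as follows.

1. Compute an integral maximum flow $f$ in $D^{(N)}$ by Dinic's algorithm [13].
2. Set $F=\{(u,v)\in E: f(u^{out},v^{in})=1\}$.
3. Output the weakly connected components of $H_F$.

Steps 3–7 in [4] list these components, taking first the isolated targets, then the other paths, and then the circles.

### C. Equivalence of covers and flows

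**Theorem 1** (cf. [4, Theorem 3])**.** *For every digraph $D$ and target set $S$, steps 2 and 3 define a bijection from the integral flows of $D^{(N)}$ to the trimmed covers, and $|P|=|S|-\operatorname{val}(f)$ under this bijection. Moreover,*

$$p^*=|S|-\operatorname{maxflow}(D^{(N)}),$$

*and every integral maximum flow yields a cover with $p^*$ paths.*

*Proof.* For $F\subseteq E$, let $d^+(v)$ and $d^-(v)$ count the edges of $F$ leaving and entering $v$. We show that integral flows and trimmed covers both correspond to the sets $F$ with

$$d^+(v),\,d^-(v)\le1\ \ (v\in V),\qquad d^+(v)=d^-(v)\ \ (v\notin S). \tag{3}$$

*Flows.* On $E^{(4)}$, put flow $1$ on the arcs that come from $F$ and flow $0$ on the others. Conservation forces the value $d^+(v)$ on the only arc entering $v^{out}$, and the value $d^-(v)$ on the only arc leaving $v^{in}$. This assigns every remaining arc once, except that the arc $(v^{in},v^{out})$ of a non-target $v$ receives both values. So the assignment extends to a flow exactly when (3) holds. The extension is unique and integral, and its value is $\sum_{v\in S}d^+(v)$.

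*Covers.* The first half of (3) says that the components of $H_F$ are paths and circles. Since $H_F$ has no isolated non-target, the second half then says that every path begins and ends in $S$. Every trimmed cover arises in this way from its own edge set. The last nodes of the paths are precisely the targets with $d^+(v)=0$, so

$$|P|=\sum_{v\in S}\bigl(1-d^+(v)\bigr)=|S|-\operatorname{val}(f).$$

Finally, any cover can be trimmed without increasing $|P|$: discard the paths that contain no target, and cut each other path down to the segment from its first target to its last. Hence minimizing $|P|$ is the same as maximizing $\operatorname{val}(f)$. $\Box$

**Theorem 2** (cf. [4, Theorem 4])**.** *After the isolated nodes of $D$ have been set aside in linear time, MFTP runs in time $O(|V|^{1/2}|E|)$.*

*Proof.* Isolated targets become one-node paths, and isolated non-targets are ignored. At most $2|E|$ nodes remain, so $D^{(N)}$ has size $O(|E|)$. Building it and performing steps 2 and 3 take time $O(|E|)$.

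For step 1 we recall the argument of [7]. With unit capacities, each phase of Dinic's algorithm takes linear time, raises the flow value by at least one, and increases the distance from $\sigma$ to $\tau$ in the residual network. That network is obtained by reversing the arcs that carry flow. By conservation, this preserves the in-degree and out-degree of each inner node, and one of these two degrees is $1$. Thus arc-disjoint residual paths from $\sigma$ to $\tau$ share no inner node.

Suppose that after $k$ phases the value is $\delta$ below the maximum. Then there are $\delta$ such paths, each with at least $k$ inner nodes, so $\delta\le 2N/k$. Taking $k=\lceil\sqrt N\rceil$ gives $O(\sqrt N)$ phases in total. $\Box$

This completes the proof of the equivalence and of the complexity bound. The next two subsections are supplementary.

### D. A formulation by maximum matching

Let $D^\circ$ be obtained from $D$ by adding a self-loop at each non-target that has none. A *matching* is a set of edges with distinct tails and distinct heads. Equivalently, it is a matching in the bipartite graph that joins tails to heads. Let $\nu$ be the largest size of a matching of $D^\circ$.

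**Theorem 3.** *For every digraph $D$ and target set $S$, we have $p^*=N-\nu$.*

*Proof.* A matching $K$ of $D^\circ$ partitions $V$ into circles and $N-|K|$ paths, one path for each node that is not a tail. Deleting the added self-loops in $K$, together with their nodes, leaves a cover with the same paths.

Conversely, take the edges of a cover and add the self-loop at each uncovered node, which is necessarily a non-target. This gives a matching of $D^\circ$ with $N-|P|$ edges. $\Box$

Thus the matching method of [2] finds an optimal cover for any $S$, provided it is applied to $D^\circ$.

### E. The number of control sources

Condition (2) says that, starting from rest, the targets can be driven to arbitrary values with all other nodes ending at rest. It is the dual of functional observability; see [14] for that notion in networks. For this condition, and with a free choice of weights, the cover number is exact.

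**Theorem 4.** *The least $M$ for which (2) holds for some weighting $A$, zero weights allowed, and some $B\in\mathbb R^{N\times M}$ equals $p^+$.*

*Proof.* Lemma 1 attains $p^+$. Conversely, suppose that (2) holds. Then $M\ge1$, because $S$ is nonempty.

The deficiency form of Hall's theorem [15] states that $N-\nu$ is the maximum of $|X|-|Y|$ over $X\subseteq V$, where $Y$ is the set of in-neighbours of $X$ in $D^\circ$. By Theorem 3 we may choose $X$ with $|X|-|Y|=p^*$. Put $Z=X\setminus S$. The self-loops give $Z\subseteq Y$.

Write $\mathcal R=\mathcal R(A,B)$, and let $r(W)$ be the dimension of its projection to the coordinates in $W\subseteq V$. Then

$$r(Z)+|X|-|Z|\;=\;r(X)\;\le\;M+r(Y)\;\le\;M+r(Z)+|Y|-|Z|.$$

The equality follows from (2). The first inequality holds because $\mathcal R\subseteq\operatorname{im}B+A\mathcal R$, and the $X$-coordinates of $A\mathbf x$ depend only on the $Y$-coordinates of $\mathbf x$. The second holds because each additional coordinate raises $r$ by at most one. Hence $M\ge|X|-|Y|=p^*$. $\Box$

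For $S=V$, conditions (1) and (2) coincide, and we recover the minimum input theorem of [2].

## IV. Illustrative Examples

### A. A small network

Let $V=\{1,\dots,6\}$, $S=\{1,3,5\}$ and

$$E=\{(1,2),(2,3),(3,2),(1,4),(4,5),(1,6)\}.$$

The set $F=\{(1,4),(4,5),(2,3),(3,2)\}$ satisfies (3). Its flow has value $d^+(1)+d^+(3)+d^+(5)=2$. Its cover consists of the circle $2\to3\to2$ and the single path $1\to4\to5$. This is optimal, because the target $1$ lies on no circle.

In $D^\circ$, the matching $F\cup\{(6,6)\}$ gives the same count, $6-5=1$. A maximum matching of $D$ itself has four edges, so controlling all six nodes requires two sources.

### B. A network for which covers overestimate the number of sources

Take $k\ge2$ directed paths of lengths $1,\dots,k$ that leave a common root and are otherwise disjoint. Let $S$ consist of their last nodes. No target has an outgoing edge, so each target ends its own path in any cover. Hence $p^+=k$.

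Now attach one source to the root and give the edges any nonzero weights. For $j=1,\dots,k$, the vector $CA^jB$ is a nonzero multiple of the $j$th unit vector. So (1) holds with $M=1$.

Therefore $p^+$ is not in general the minimum number of sources under (1), contrary to the claim in [4]. This family is an instance of the $k$-walk theory [3], and the case $k=2$ is the example in [10].

## V. Discussions and Conclusion

The equivalence between target path covers and maximum flows follows from the single degree condition (3), on every directed network. The same optimum is obtained from one maximum matching after self-loops are added at the non-targets.

The resulting number $p^+$ of sources suffices for target controllability for almost all weights. It is the exact minimum for the stronger requirement (2) when the weights may be chosen. Under the rank condition (1) it is in general only an upper bound, and we do not determine the true minimum in that setting.
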